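\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{The Learning Coefficient of the Natural Gradient in Overparametrised Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a regular model with $d$ parameters, online natural gradient learning has asymptotic generalisation error $d/(2t)$ at time $t$. In an overparametrised model the Fisher matrix degenerates at the true distribution, and this result no longer applies. We determine the limit law of the generalisation error for real-analytic models with arbitrary singularities, observed in Gaussian white noise. Whenever learning converges to the true distribution, $t$ times the error converges in law to a gamma distribution. Its shape parameter is one of finitely many rational numbers read off from a resolution of singularities. The smallest value that occurs is Watanabe's Bayesian learning coefficient. The invariant form of the natural gradient corresponds to the Jeffreys prior. Its coefficient is at least $d/2$ and can grow quadratically in $d$. A correction term that breaks the invariance gives a coefficient of at most $d/2$.
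\end{abstract}

\section{Introduction}

The statistical justification of the natural gradient is Amari's theorem \cite{amari1998} that online natural gradient learning with rate $1/t$ is Fisher efficient. In a model with $d$ parameters, the Kullback--Leibler divergence from the true distribution behaves like $\chi^2_d/(2t)$. Related results on recursive estimation, also in continuous time, are in \cite{nevelson}. The theorem needs an invertible Fisher matrix. This fails as soon as a network has more units than the data require.

Van Oostrum, M\"uller and Ay \cite{oostrum} showed that the natural gradient direction remains reparametrisation invariant in overparametrised systems. They note that trajectories with finite steps are not invariant, and they mention as an open problem whether the efficiency of the method is due to its invariance. If efficiency is meant in Amari's statistical sense, one first has to know the generalisation error of natural gradient learning at a singularity.

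Amari, Park and Ozeki \cite{amari2006} describe how the Cram\'er--Rao theory breaks down at singularities. The learning dynamics near singularities of small perceptrons are analysed in \cite{cousseau,amari2018}. For general models, convergence rates have been obtained under additional conditions. Gruhlke, Nouy and Trunschke \cite{gruhlke} assume a Polyak--{\L}ojasiewicz inequality and a bound on the retraction error. D\'iaz, Jiang and Labassi \cite{diaz} treat the deterministic problem under an alignment condition. These results do not identify the constant in the learning curve. For Bayesian prediction the constant is known in general: Watanabe \cite{watanabe2001,watanabe2009} proved that the error is asymptotically $\lambda/t$, where $\lambda$ is a real log canonical threshold. Its relation to the degeneration of the Fisher metric is studied in \cite{shirodkar}. Whether this geometry also governs gradient methods is regarded as a central open question \cite{levine}.

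In this paper we prove a counterpart of Watanabe's theorem for natural gradient learning. We work with Gaussian observations in continuous time, where trajectories can be made invariant, and we make no assumption on the type of the singularities. Theorem \ref{thm:main} gives the exact limit law. In particular, a learner that stores a single parameter vector can attain the coefficient of the full Bayesian predictive distribution. Theorem \ref{thm:compare} shows that, among the rules considered here, the invariant one is never the better one.

The proof follows the evolution of a free energy, as in the analysis of simulated annealing \cite{miclo}. It uses Watanabe's normal form, together with logarithmic coordinates and residue measures as they appear in the study of degenerating volume forms \cite{boucksom}. The new step is that the Euler vector field of these coordinates is close to the natural gradient. This makes the free energy, divided by $\log t$, almost monotone.

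\section{The learning coefficient of the natural gradient} \label{sec:main}

Let $\cZ=\bR^N$ be the family of normal distributions with identity covariance, identified with their means. Its Fisher--Rao metric is Euclidean. Let $\Xi$ be a connected open subset of $\bR^d$ or, to allow for bounded weights, any connected $d$-dimensional real-analytic submanifold of a Euclidean space. Let $\phi\colon\Xi\to\cZ$ be real analytic and not constant, and let $\cM=\phi(\Xi)$ be the model. An example is a network with analytic activations evaluated at $N$ inputs. For a true distribution $p^*\in\cM$ the generalisation error is the Kullback--Leibler divergence
\[
K(\xi)=\tfrac12\|u(\xi)\|^2,\qquad u(\xi)=\phi(\xi)-p^*.
\]
We assume that $\Xi^*=K^{-1}(0)$ is compact, which is automatic if $\Xi$ is compact. The learner observes $X_t=tp^*+B_t$, where $B$ is a standard Brownian motion.

Let $G=d\phi^Td\phi$ be the Gram matrix, $G_t=G+\varepsilon_t\,\mathrm{Id}$ its damped version, and $\vol_t$ the Riemannian volume of $G_t$. The Euclidean gradient is denoted by $\nabla$.

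\begin{definition}[Natural gradient learning]
Given smooth positive volume elements $\omega_t$ on $\Xi$, \emph{natural gradient learning} is the solution, for $t\ge t_0\ge e$, of the Stratonovich equation
\begin{equation}\label{eq:sde}
d\xi_t=\frac1tG_t^{-1}d\phi^T\circ(dX_t-\phi\,dt)+\frac{\sqrt{\varepsilon_t}}{t}G_t^{-1}\circ dB'_t+\frac1{2t^2}G_t^{-1}\nabla\log\frac{\omega_t}{\vol_t}\,dt.
\end{equation}
Here $B'$ is an independent Brownian motion, whose increments are projected onto the tangent space of $\Xi$. We consider two rules.
\begin{itemize}
\item The \emph{Jeffreys rule} is defined when $\det G\not\equiv0$. It has $\varepsilon_t=t^{-\log t}$ and $\omega_t=\vol_t$, so the last term vanishes. We write $\omega=\sqrt{\det G}\,d\xi$ for the Jeffreys prior.
\item The \emph{prior rule} has $\omega_t=\omega$ for a fixed smooth positive $\omega$, and any smooth $\varepsilon_t$ with $t^{-\log t}\le\varepsilon_t\le1/t$.
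\end{itemize}
\end{definition}

The first term of \eqref{eq:sde} is Amari's update. The second supplies the noise that belongs to the damping. Neither rule uses knowledge of $p^*$ or of the singularities. Equations of this type are used for sampling at a fixed temperature in \cite{girolami,ahn}. The map $\xi\mapsto(\phi(\xi),\sqrt{\varepsilon_t}\,\xi)$ is an isometric embedding for $G_t$, so the squares of the noise fields sum to the Laplace--Beltrami operator \cite[Chapter 3]{hsu}. The generator of \eqref{eq:sde} is therefore
\begin{equation}\label{eq:gen}
\psi\mapsto\frac1{2t^2}\dv_{\omega_t}(G_t^{-1}\nabla\psi)-\frac1t\nabla K^TG_t^{-1}\nabla\psi.
\end{equation}

Write $\det G_t=\sum_{l=0}^d\varepsilon_t^{d-l}e_l$, where the $e_l\ge0$ are analytic functions of $\xi$. Put $f=K$ for the prior rule and $f=Ke_1\cdots e_d$ for the Jeffreys rule. We use resolution of singularities in the following form \cite{hironaka,bierstone}. There are a relatively compact neighbourhood $U$ of $\Xi^*$, an analytic manifold $\widetilde U$ and a proper analytic map $\pi\colon\widetilde U\to U$ which is an isomorphism outside $\cD=\{f\circ\pi=0\}$. Moreover, in suitable coordinates around each point, $f\circ\pi$ and the Jacobian determinant of $\pi$ are monomials times nowhere vanishing analytic functions.

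Each factor of $f$ then has the same form. From now on we omit $\pi$ when pulling back. After rescaling one coordinate by a non-vanishing function, every point of $\pi^{-1}(\Xi^*)$ is the centre of a chart in which
\begin{equation}\label{eq:chart}
K=x^{2\kappa},\qquad \omega=\beta(x)|x^h|\,dx,
\end{equation}
with multi-indices $\kappa\ne0$ and $h$, and smooth $\beta>0$. Put $\lambda_i=(h_i+1)/(2\kappa_i)\in(0,\infty]$.

\begin{definition}[Learning coefficient and minimal strata]
For $x\in\pi^{-1}(\Xi^*)$ let $\lambda(x)=\min\{\lambda_i:x_i=0\}$, which does not depend on the chart. The \emph{learning coefficient} is $\lambda=\min_x\lambda(x)$. A \emph{stratum} is a connected component of the set of points of $\pi^{-1}(\Xi^*)$ that lie on a given number of local branches of $\cD$. It is \emph{minimal} if $\lambda(\cdot)$ is constant on its closure.
\end{definition}

There are finitely many strata. The function $\lambda(\cdot)$ is constant on each, and it can only drop on the boundary. The number $\lambda$ is Watanabe's coefficient for the prior $\omega$. By \cite{watanabe2001,watanabe2009}, for every compact neighbourhood $\Xi_1$ of $\Xi^*$ and some integer $k\ge0$,
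\begin{equation}\label{eq:partition}
\int_{\Xi_1}e^{-tK}d\omega\asymp t^{-\lambda}(\log t)^k.
\end{equation}

\begin{theorem}\label{thm:main}
Consider either rule, started at any time and any parameter. Let $\cC$ be the event that $\xi_t$ exists for all $t$ and that its distance to $\Xi^*$ tends to zero. There is a random variable $\Lambda$ on $\cC$ with the following properties.
\begin{enumerate}
\item[(i)] Given $\Lambda$, the rescaled error $tK(\xi_t)$ converges in law to the gamma distribution with shape $\Lambda$ and scale one. More precisely, for every event $A\subset\cC$ and every $z\ge0$,
\[
\lim_{t\to\infty}\bE\big[1_Ae^{-ztK(\xi_t)}\big]=\bE\big[1_A(1+z)^{-\Lambda}\big].
\]
There are also events $\cC_n\uparrow\cC$ such that $t\,\bE[1_{\cC_n}K(\xi_t)]\to\bE[1_{\cC_n}\Lambda]$ for each $n$.
\item[(ii)] Almost surely, $\Lambda$ is the value of $\lambda(\cdot)$ on a minimal stratum. In particular, it takes finitely many rational values, and $\Lambda\ge\lambda$.
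\item[(iii)] The event $\cC\cap\{\Lambda=\lambda\}$ has positive probability. If $\xi_{t_0}$ is drawn from the Bayesian posterior at time $t_0$, with prior $\omega$ on $\Xi_1$, then this probability tends to one as $t_0\to\infty$.
\end{enumerate}
\end{theorem}

Thus $2tK(\xi_t)$ is asymptotically chi-squared with $2\Lambda$ degrees of freedom, where $2\Lambda$ need not be an integer. If all minimal strata have the same value, then $\Lambda=\lambda$ almost surely on $\cC$. In general $\Lambda$ is random: when $\Xi^*$ has two components with different coefficients, (iii) applies to a neighbourhood of each.

\subsubsection*{Notation for the proof}

Let $\Omega=\{\xi\in U:K\le\delta\}$ for a small regular value $\delta<1/e$ of $K$. This is a compact domain with smooth boundary. We first study the diffusion with generator \eqref{eq:gen} that is reflected at $\partial\Omega$ in the $G_t$-normal direction. Put
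\[
\tau=\log t,\qquad R=tK,\qquad L=-\log K=\tau-\log R\ge1.
\]
We use $\tau$ as time, write $\cF_\tau$ for the filtration, and denote $d/d\tau$ by a dot. The symbols $\langle\cdot,\cdot\rangle$, $|\cdot|$ and $\grad$, applied to vector fields and functions on $\Omega$, refer to the metric $tG_t$. The symbol $\dv$ refers to $\omega_t$. The constants $C$ and $c$ are positive, and they do not depend on time or on the initial law unless this is indicated.

The coefficients are smooth and elliptic. After the initial time, the law of the process therefore has a smooth positive density $r$ with respect to $\omega_t$, once components of $\Omega$ without mass are discarded. Define
\[
S=\grad(\log r+R),\qquad I=\bE|S|^2,\qquad F=\bE[\log r+R].
\]
The forward equation is
\begin{equation}\label{eq:fp}
\partial_\tau(r\omega_t)=\tfrac12\dv\big(r(S+\grad R)\big)\,\omega_t,
\end{equation}
with no flux through $\partial\Omega$.

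Cover $\pi^{-1}(\Xi^*)$ by finitely many charts \eqref{eq:chart}, shrunk to small cubes inside $(-1,1)^d$. Choose smooth $\chi_\alpha\ge0$ with compact support in these cubes, such that $\sum_\alpha\chi_\alpha=1$ on $\pi^{-1}(\Omega)$ for all small $\delta$. In a chart put $y_i=-\log|x_i|$, so that $x_i\partial_i=-\partial/\partial y_i$ and $L=\sum_i2\kappa_iy_i$.

The components of $u$ are analytic and bounded by $\sqrt2|x^\kappa|$. Hence $u=x^\kappa v$ with $v$ analytic. Together with the Cauchy--Schwarz inequality and $t\varepsilon_t\le1$, this gives
\begin{equation}\label{eq:norms}
|\grad R|^2\le CR,\qquad|x_i\partial_i|^2\le C(R+1),\qquad|\partial_j|^2\le C(R+1)\ \text{ if }\kappa_j=0.
\end{equation}
Let $b=1-(\omega/\omega_t)^2\in[0,1]$. It vanishes for the prior rule. For the Jeffreys rule it is the share of the terms $l<d$ in $\det G_t$. Each $e_l$, and the Jacobian of $\pi$, is a monomial times a non-vanishing function. Logarithmic differentiation therefore gives
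\begin{equation}\label{eq:div}
\begin{gathered}
1-C|x_i|\le\dv(x_i\partial_i)\le C,\qquad|\partial_\tau\log\omega_t|\le C\tau b,\\
|\dv W-\dv_\omega W|\le C_Wb.
\end{gathered}
\end{equation}
The last bound holds for every combination $W$, with bounded coefficients, of the fields $x_i\partial_i$ and of those $\partial_j$ for which $\{x_j=0\}\not\subset\cD$.

\begin{lemma}\label{lem:field}
Let $\delta$ be small. There are a vector field $V$ and a bounded function $\ell\ge\lambda$, both independent of time and defined almost everywhere on $\Omega$, such that $Q=V-\frac12\grad R$ and $V$ satisfy
\begin{gather}
VR=R,\qquad|V|^2\le C(R+L^{-2}),\qquad|Q|^2\le C(R+1)L^{-2},\label{eq:V}\\
c\le\dv V\le C,\qquad|\dv V-\ell|\le C(L^{-1}+b),\label{eq:divV}\\
\int_\Omega e^{\tau\ell-R}\,d\omega_t\le C\tau^d.\label{eq:mass}
\end{gather}
The constants do not depend on $\delta$.
\end{lemma}

\begin{proof}
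In the chart $\alpha$ define
\[
V_\alpha=\frac1L\sum_{\kappa_i>0}y_i\,x_i\partial_i,\qquad\ell_\alpha=\frac1L\sum_{\kappa_i>0}(h_i+1)y_i,
\]
and let $V=\sum\chi_\alpha V_\alpha$ and $\ell=\sum\chi_\alpha\ell_\alpha$. Then $V_\alpha K=K$. Also $\ell_\alpha$ is a convex combination of the finite $\lambda_i$, so it lies in $[\lambda,\bar\lambda]$ for some constant $\bar\lambda$.

Since $y_i|x_i|\le1$, the derivative of any fixed smooth function along $V_\alpha$ is $O(1/L)$. Hence $V$ has Euclidean length $\|V\|=O(1/L)$, and
\[
d\phi(V)=\tfrac12u+O(\|u\|/L).
\]
This bounds $|V|$. For any vector $W$,
\[
\langle Q,W\rangle=t\,\big(d\phi(V)-\tfrac12u\big)\cdot d\phi(W)+t\varepsilon_t\,V\cdot W.
\]
Thus $|Q|^2\le t\|d\phi(V)-\frac12u\|^2+t\varepsilon_t\|V\|^2$, which proves \eqref{eq:V}.

Next,
\[
\dv(\chi_\alpha V_\alpha)=\frac{\chi_\alpha}L\sum_{\kappa_i>0}y_i\dv(x_i\partial_i)+O(1/L),
\]
and $\dv_\omega(x_i\partial_i)=h_i+1+O(|x_i|)$. So \eqref{eq:divV} follows from \eqref{eq:div}.

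Finally, $e^{\tau\ell}\le\sum\chi_\alpha e^{\tau\ell_\alpha}$ by convexity. Use the coordinates $y_i$ when $\kappa_i>0$ and $x_j$ when $\kappa_j=0$. In these coordinates the density of $\omega$ is at most $Ce^{-\ell_\alpha L}$. With $R=e^{\tau-L}$ we get
\[
\int\chi_\alpha e^{\tau\ell_\alpha-R}d\omega\le C\int_0^\infty(R^\lambda+R^{\bar\lambda})e^{-R}(1+L)^{d-1}dL\le C\tau^{d}.
\]
For the Jeffreys rule, replacing $\omega$ by $\omega_t$ adds at most $Ct^{\bar\lambda}\sqrt{\varepsilon_t}\le C$.
\end{proof}

We will repeatedly use the divergence theorem for $rW$, in the form
\begin{equation}\label{eq:ibp}
\bE\big[\dv W-WR+\langle W,S\rangle\big]=\int_{\partial\Omega}\frac{WK}{K}\,d\jmath.
\end{equation}
Here $\jmath$ is a positive measure that does not depend on $W$, and we call its total mass $J$. The formula holds for smooth fields on $\widetilde U$. It also holds for sums of fields $\chi_\alpha\sum_ia_i\,\partial/\partial y_i$ in which the $a_i$ and their first derivatives grow at most polynomially in $y$. Indeed, on each orthant of a chart the density of $r\omega_t$ with respect to $dy$ is $O(e^{-\sum y_i})$, so there is no contribution from infinity. For $W=w(R)V$ we obtain
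\begin{equation}\label{eq:ibpV}
\bE\big[w(R)\big(\dv V-R+\langle V,S\rangle\big)+Rw'(R)\big]=w(t\delta)J.
\end{equation}
Now use \eqref{eq:fp}, substitute $\frac12\grad R=V-Q$, and apply \eqref{eq:ibpV} with $w=\psi'$. For every smooth $\psi$ this gives
\begin{equation}\label{eq:radial}
\frac d{d\tau}\bE\psi(R)=\bE\big[R\psi''+(\dv V-R)\psi'\big]+\bE\big[\psi'\langle Q,S+\grad R\rangle\big]-\psi'(t\delta)J.
\end{equation}
The operator $R\psi''+(a-R)\psi'$ has the gamma distribution of shape $a$ as its stationary law. Our task is thus to control the last two terms and to show that $\ell$ converges along the process. The following estimates do not involve the dynamics. They are proved in Appendix \ref{app:static}.

\begin{lemma}\label{lem:static}
For large $\tau$, every smooth positive probability density $r$ on $\Omega$ satisfies
\begin{enumerate}
\item[(a)] $\bE R+J\le C(1+I)$, with $C$ independent of $\delta$;
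\item[(b)] $\bE b\le(1+I)/t$;
\item[(c)] $\tau\,\bE\ell-C\log\tau\le F\le\tau\,\bE\ell+C(1+I)$.
\end{enumerate}
\end{lemma}

The next lemma contains the monotonicity on which the proof rests. Let $M=\int r^2e^R\,d\omega_t$.

\begin{lemma}\label{lem:mono}
If $\delta$ is small enough, there is a $\tau_1$ with the following properties.
\begin{enumerate}
\item[(a)] For every initial law, $\bP(R>\tau^3)\le e^{-\tau^3/3}$ for all large $\tau$. If $s\ge\tau_1$ and $M(s)\le e^{s^2}$, this holds for all $\tau\ge s$.
\item[(b)] If $s\ge\tau_1$ and $\bP(R>\tau^3)\le e^{-\tau^3/4}$ for all $\tau\ge s$, then for all $\tau\ge s$
\begin{equation}\label{eq:mono}
\frac{F(\tau)}\tau+\frac18\int_s^\tau\frac{I(\sigma)}\sigma\,d\sigma\le\frac{F(s)}s+\frac{C\log s}s.
\end{equation}
\item[(c)] For every initial law, $F/\tau$ converges, $\int^\infty I\,d\tau/\tau<\infty$, and $\bE R^{4/3}$ is bounded.
\end{enumerate}
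\end{lemma}

\begin{proof}
(a) Let $\widetilde\bE$ be the expectation under the density $r^2e^R/M$. For this density the role of $S$ is played by $2S$. Hence \eqref{eq:ibpV} with $w=1$ gives $\widetilde\bE R\le C+2\widetilde\bE\langle V,S\rangle$. By \eqref{eq:fp} and \eqref{eq:div},
\begin{align*}
\dot M/M&=\widetilde\bE\big[R-\langle S,S+\grad R\rangle-\partial_\tau\log\omega_t\big]\\
&\le C\tau+\widetilde\bE\big[2\langle Q,S\rangle-|S|^2\big]\le C\tau+2\widetilde\bE|Q|^2-\tfrac12\widetilde\bE|S|^2.
\end{align*}
By \eqref{eq:V} and Lemma \ref{lem:static}(a), $\widetilde\bE|Q|^2\le C(1+\widetilde\bE|S|^2)/\log^2\delta$. We now fix $\delta$ so small that $\dot M\le C\tau M$. The claim follows from
\[
\bP(R>\tau^3)^2\le M\int_{R>\tau^3}e^{-R}d\omega_t\le CM(s)\,e^{C\tau^2-\tau^3}.
\]

(b) We have $L\ge\tau/2$ where $R\le\tau^3$, and $R\le t$ everywhere. Lemmas \ref{lem:field} and \ref{lem:static} therefore give
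\begin{equation}\label{eq:errors}
\bE|Q|^2\le\frac{C(1+I)}{\tau^2},\qquad\bE|\dv V-\ell|+\bE|\partial_\tau\log\omega_t|\le\frac{C(1+I)}\tau.
\end{equation}
By \eqref{eq:fp}, and then \eqref{eq:ibpV} with $w=1$,
\begin{align*}
\dot F&=\bE\big[R-\tfrac12\langle S,S+\grad R\rangle-\partial_\tau\log\omega_t\big]\\
&=\bE\big[\dv V+\langle Q,S\rangle-\partial_\tau\log\omega_t\big]-\tfrac12I-J\le\bE\ell-\tfrac18I+C/\tau.
\end{align*}
With the lower bound in Lemma \ref{lem:static}(c) we obtain
\[
\frac d{d\tau}\frac F\tau\le\frac{\tau\bE\ell-F+C}{\tau^2}-\frac I{8\tau}\le\frac{C\log\tau}{\tau^2}-\frac I{8\tau}.
\]
Integration gives \eqref{eq:mono}.

(c) By (a), inequality \eqref{eq:mono} holds for all large $s$. Since $F/\tau$ is bounded below, the first two claims follow. For the third, take $\psi=(1+R)^{4/3}$ in \eqref{eq:radial}. The first term is at most $C-\bE\psi$, and the last is not positive. Where $R\le\tau^3$,
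\[
\psi'|Q|\big(|S|+|\grad R|\big)\le C\sqrt{\psi/\tau}\,|S|+C\psi/\tau.
\]
The region $R>\tau^3$ contributes at most $t^Ce^{-\tau^3/6}(1+\sqrt I)$. Hence $\frac d{d\tau}\bE\psi\le C-\frac12\bE\psi+CI/\tau$ for large $\tau$, and $\bE\psi$ is bounded.
\end{proof}

By the Markov property, these lemmas also apply to the process conditioned on an event $A\in\cF_s$ of positive probability. We write $F^A$ for its free energy.

\begin{lemma}\label{lem:limit}
There is a bounded random variable $\Lambda$ such that, along the process,
\begin{equation}\label{eq:ellconv}
\bE|\ell-\Lambda|\le CI/\tau+o(1)\qquad\text{as }\tau\to\infty.
\end{equation}
Moreover $F^A/\tau\to\bE[\Lambda\mid A]$ for every $s$ and every $A\in\cF_s$ of positive probability.
\end{lemma}

\begin{proof}
Let $\bar\ell_\tau$ be the average of $\ell$ along the process over $[\tau,\tau+1]$. By Lemma \ref{lem:static}(c) and Lemma \ref{lem:mono}(c), $\bE[\bar\ell_\tau\mid A]$ converges to $\lim F^A/\tau$. This holds for all $A\in\bigcup_s\cF_s$, and $\ell$ is bounded. So $\bar\ell_\tau$ converges weakly in $L^2$ to a bounded $\cF_\infty$-measurable variable $\Lambda$. This proves the second claim.

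Let $Y_\tau=(\log r+R)/\tau$, evaluated along the process. Then $\bE Y_\tau=F/\tau\to\bE\Lambda$. By \eqref{eq:mass} we have $\bE e^{\tau(\ell-Y_\tau)}\le C\tau^d$, so Jensen's inequality gives
\begin{equation}\label{eq:plus}
\bE(\ell-Y_\tau)_+\le C\log\tau/\tau.
\end{equation}

Let $s$ be large and $A\in\cF_s$. If $\bP(A)\ge1/s$, the conditional densities are at most $sr$ at all times after $s$. The hypothesis of Lemma \ref{lem:mono}(b) then holds for the conditioned process, and $F^A(\sigma)\le\log s+\sigma\bE[Y_\sigma\mid A]$ for $\sigma>s$. Apply \eqref{eq:mono} from time $\sigma$, and let $\tau\to\infty$ and $\sigma\downarrow s$. This gives
\[
\bE[1_A(\Lambda-Y_s)]\le C\log s/s.
\]
If $\bP(A)<1/s$, the same bound follows from \eqref{eq:plus} and the boundedness of $\Lambda-\ell$.

Choosing $A=\{\bE[\Lambda\mid\cF_s]>Y_s\}$ shows that the positive part of $\bE[\Lambda\mid\cF_s]-Y_s$ tends to zero in $L^1$. Its mean also tends to zero. By martingale convergence, $Y_s\to\Lambda$ in $L^1$. Finally, \eqref{eq:plus} and the upper bound in Lemma \ref{lem:static}(c) give $\bE|Y_\tau-\ell|\le C(\log\tau+I)/\tau$.
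\end{proof}

\begin{lemma}\label{lem:values}
Almost surely, $\Lambda$ is the value of $\lambda(\cdot)$ on a minimal stratum.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:mono}(c) there are times $\tau_n\to\infty$ with $I(\tau_n)\to0$. Along a subsequence, the laws at these times, lifted to $\widetilde U$, converge to a probability measure $\nu$ on $\pi^{-1}(\Xi^*)$.

Let $W$ be a smooth field with compact support in a chart \eqref{eq:chart}, tangent to $\cD$ and with $WK=0$. Then $|W|^2\le C(R+1)$, and $\dv_\omega W$ is continuous. From \eqref{eq:ibp}, \eqref{eq:div} and Lemma \ref{lem:static} we get $\int\dv_\omega W\,d\nu=0$.

For $\kappa_i>0$ and $j\ne i$ put $W_{ij}=x_j\partial_j-(\kappa_j/\kappa_i)x_i\partial_i$. Then
\[
W_{ij}K=0,\qquad\dv_\omega W_{ij}=h_j+1-2\lambda_i\kappa_j+W_{ij}\log\beta.
\]
Let $P$ be a set of indices containing $i$, let $\chi$ be a test function, and let $\zeta$ be a bump function equal to one near zero. Take $W=\chi\prod_{l\in P}\zeta(x_l/\eta)\,W_{ij}$ and let $\eta\to0$. Dominated convergence gives
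\begin{equation}\label{eq:stratum}
\int_{\{x_P=0\}}\dv_\omega(\chi W_{ij})\,d\nu=0.
\end{equation}
If $j\notin P$ and $\{x_j=0\}\not\subset\cD$, the same holds with $\partial_j$ in place of $W_{ij}$.

First take $P=\{i,j\}$. Since $W_{ij}$ vanishes on $\{x_P=0\}$, this set is $\nu$-null unless $\lambda_j=\lambda_i$. So at $\nu$-almost every point $x$, all indices with $x_i=0$ have $\lambda_i=\lambda(x)$. At such a point $\ell$ has the limit $\lambda(x)$. By \eqref{eq:ellconv}, $\Lambda$ has the law of $\lambda(x)$ under $\nu$.

Now let $\Sigma$ be a stratum with $\nu(\Sigma)>0$ and value $a$. Locally $\Sigma$ is open in a subspace $\{x_P=0\}$ with $\lambda_i=a$ for all $i\in P$. On this subspace put
\[
\varrho=\beta\prod_{j\notin P}|x_j|^{h_j-2a\kappa_j}.
\]
For $j\notin P$ the integrand in \eqref{eq:stratum} is $\varrho^{-1}\partial_j(\varrho\chi x_j)$, or $\varrho^{-1}\partial_j(\varrho\chi)$ when $\partial_j$ is used. Thus the distribution $\nu/\varrho$ is locally constant on $\Sigma$. Since $\Sigma$ is connected, it is positive everywhere on $\Sigma$.

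In a chart centred at a point $x'$ of the closure, $\Sigma$ contains an orthant of such a subspace. As $\nu$ is finite, $\varrho$ is integrable there. This forces $\lambda_j>a$ for all $j\notin P$. Hence $\lambda(x')=a$, and $\Sigma$ is minimal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first prove the limit law for the reflected process. Fix $z_0>0$, $a\in[\lambda,\bar\lambda]$ and $T>0$, and condition on an event $A\in\cF_s$. On $[\tau-T,\tau]$ let $z(\sigma)$ solve $\dot z=z+z^2$ with $z(\tau)=z_0$. Then $z(\sigma)\le z_0e^{\sigma-\tau}$, and $z$ is bounded below by a positive constant depending on $T$ and $z_0$.

Apply \eqref{eq:radial} to $\psi=e^{-zR}$, adding the derivative with respect to $z$. The terms proportional to $R\psi$ cancel. By \eqref{eq:errors} and Lemma \ref{lem:static}(a), for large $\tau$,
\[
\left|\frac d{d\sigma}\Big((1+z)^a\,\bE[e^{-zR}\mid A]\Big)\right|\le C_{z_0}z\left(\bE\big[|\ell-a|\,\big|\,A\big]+\frac{1+I^A}\sigma\right),
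\]
where $I^A$ belongs to the conditioned process. At $\sigma=\tau-T$ the differentiated quantity is $1+O(e^{-T})$, uniformly in $\tau$, because $\bE[R\mid A]$ is bounded. We integrate, use Lemma \ref{lem:mono}(c) and \eqref{eq:ellconv}, and let first $\tau$ and then $T$ tend to infinity. The result is
\[
\limsup_{\tau\to\infty}\big|\bE[1_Ae^{-z_0R}]-\bP(A)(1+z_0)^{-a}\big|\le C_{z_0}\bE\big[1_A|\Lambda-a|\big].
\]
The constant does not depend on $A$, so the bound extends by approximation to all $A\in\cF_\infty$. Apply it to $A\cap\{\Lambda=a\}$ and sum over the finitely many values $a$. This gives the limit in (i), and conditioning on $\cF_\infty$ extends it to arbitrary events. The means converge as well, since $\bE R^{4/3}$ is bounded.

Now let $\cC_n$ be the part of $\cC$ on which $\xi_t$ stays in the interior of $\Omega$ for all $t\ge n$. Then $\cC_n\uparrow\cC$. On $\cC_n$ the process agrees with the reflected process started from $\xi_n$ at $t=n$. On this event $\Lambda$ is the limit in probability of $\bar\ell_\tau$, so it does not depend on $n$. This proves (i) and (ii).

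For (iii), start the reflected process at a large time $s=\log t_0$ from the law proportional to $e^{-R}\omega_{t_0}$ on $\Omega$. By \eqref{eq:partition}, $M(s)\le Ct_0^\lambda$ and $F(s)\le\lambda s+C$. Lemmas \ref{lem:mono} and \ref{lem:limit} give $\bE\Lambda\le\lambda+C\log s/s$. Since $\Lambda$ lies in a fixed finite set with minimum $\lambda$, we get $\bP(\Lambda=\lambda)\to1$ as $s\to\infty$.

To remove the reflection, fix $\delta'<\delta$. Let $0\le\zeta\le1$ be a smooth function of $K$ that vanishes for $K\le\delta'/2$ and equals one for $K\ge\delta'$. The generator in the time $\tau$, applied to $\zeta$, is bounded by $C_{\delta'}\varepsilon_t^{-2}1_{\{K\ge\delta'/2\}}$. Optional stopping and Lemma \ref{lem:mono}(a) show that, for large $s'\ge s$,
\[
\bP(K\ge\delta'\text{ at some time after }s')\le e^{-s'^3/3}+C_{\delta'}\int_{s'}^\infty e^{2\tau^2-\tau^3/3}d\tau.
\]
So $K\to0$ almost surely, and the probability of ever reaching $\partial\Omega$ tends to zero as $s\to\infty$.

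Let $\mu$ be the probability measure proportional to $e^{-R}\omega$ on $\Xi_1$ at time $t_0$. It differs from the initial law just used by $o(1)$ in total variation. Hence $\bP(\cC\cap\{\Lambda=\lambda\})\to1$ when \eqref{eq:sde} is started from $\mu$. From any other start, the process has an everywhere positive density at later times, because it is elliptic and $\Xi$ is connected. The first claim of (iii) follows by the Markov property.

The posterior has a density proportional to $\exp(B_{t_0}\cdot u)$ with respect to $\mu$. On the event $\|B_{t_0}\|\le a\sqrt{t_0}$ we have $|B_{t_0}\cdot u|\le R/4+2a^2$. Also $\int e^{R/2}d\mu\le C$ by \eqref{eq:partition}. On this event the normalised density is therefore bounded in $L^2(\mu)$ by a constant depending on $a$ but not on $t_0$. The noise after $t_0$ is independent of the past. By the Cauchy--Schwarz inequality, the probability of failure on this event tends to zero. Letting $a\to\infty$ proves the second claim.
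\end{proof}

\section{Invariance and efficiency} \label{sec:inv}

Stratonovich equations obey the ordinary chain rule. Suppose that we drop the damping and the last term in \eqref{eq:sde}, and that $\phi$ is a local diffeomorphism onto a smooth part of $\cM$. By Theorem 1 of \cite{oostrum}, the image $p_t=\phi(\xi_t)$ then solves
\[
dp_t=\tfrac1t\,\Pi_{p_t}\circ(dX_t-p_t\,dt),
\]
where $\Pi_p$ is the projection onto $T_p\cM$. This equation does not involve the parametrisation. The Jeffreys rule is thus the form of the natural gradient whose trajectories are invariant, up to a damping that is smaller than every power of $1/t$. The prior rule with Lebesgue measure is not invariant, because a reparametrisation changes that measure. At a regular point the two rules differ by a drift of order $t^{-2}$, and both have $\Lambda=d/2$. At a singularity this drift determines the learning curve.

\begin{theorem}\label{thm:compare}
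Almost surely on $\cC$, the Jeffreys rule has $\Lambda\ge d/2$ and the prior rule has $\Lambda\le d/2$.
\end{theorem}

\begin{proof}
For the Jeffreys rule, the density of $\omega$ in a chart is the volume spanned by the vectors $\partial_ju$, where $u=x^\kappa v$. Let $x_i\to0$ with $\kappa_i>0$, keeping the other coordinates fixed and non-zero. Then $\partial_iu=O(|x_i|^{\kappa_i-1})$ and $\partial_ju=O(|x_i|^{\kappa_i})$ for $j\ne i$. Hence $h_i\ge d\kappa_i-1$, and $\Lambda\ge\lambda\ge d/2$. The inequality $\lambda\ge d/2$ for the Jeffreys prior is due to Watanabe \cite{watanabe2009}.

For the prior rule it suffices to consider the reflected process. Jensen's inequality and the Sobolev inequality on $\Omega$ give
\[
\bE\log r\le d\log\|r\|_{d/(d-1)}\le C+d\log\big(1+\bE\|\nabla\log r\|\big).
\]
Since $G_t$ is bounded, $\|\nabla\log r\|\le C\sqrt t\,(|S|+|\grad R|)$. Along times at which $I\to0$ we obtain $F\le d\tau/2+C$, so $\bE\Lambda\le d/2$. The same argument applies after conditioning on any $A\in\cF_s$. Hence $\Lambda\le d/2$ almost surely.
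\end{proof}

\subsubsection*{Example 1}

Let $d\ge2$, and let $\gamma$ be an analytic curve in $\bR^N$ such that $\gamma'(0),\dots,\gamma^{(d)}(0)$ are linearly independent. On a small ball around $0\in\bR^d$ consider
\[
\phi(\xi)=\gamma(\xi^1)+\dots+\gamma(\xi^d),\qquad p^*=d\cdot\gamma(0).
\]
An instance is the average of $d$ hyperbolic tangent units with trainable thresholds, evaluated at $N\ge d$ generic inputs, when a single unit generates the data. We show in Appendix \ref{app:example} that, almost surely on $\cC$,
\begin{equation}\label{eq:example}
\Lambda=\frac{d^2+d+2}8\ \text{ for the Jeffreys rule},\qquad\Lambda=\frac{d+1}4\ \text{ for the prior rule}.
\end{equation}
For $d\ge3$ the invariant rule is therefore strictly worse than the regular value $d/2$, by a factor that grows linearly in $d$. For $d=10$ the Jeffreys rule has coefficient $14$ and the prior rule has $11/4$, while the regular value is $5$.

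\subsubsection*{Example 2}

Here the Gram matrix is degenerate everywhere. Let $\Xi$ be a product of two spheres of dimensions $m_1\le m_2$. For $i=1,2$, let $a_i\in\bR^{m_i}$ consist of the first $m_i$ coordinates on the $i$-th sphere. Put $\phi=a_1a_2^T$ and $p^*=0$. This is a linear network with one hidden unit and bounded weights, and $K=\frac12\|a_1\|^2\|a_2\|^2$.

Blowing up the poles of both spheres gives a resolution. Its hypersurfaces over $\{a_1=0\}$ and $\{a_2=0\}$ have the ratios $m_1/2$ and $m_2/2$. The closure of every stratum contains a point with $a_1=0$. By Theorem \ref{thm:main}(ii), the prior rule has $\Lambda=m_1/2$ almost surely on $\cC$. This does not depend on $m_2$, although the model has dimension $m_1+m_2-1$.

\section{Practical considerations}

\subsubsection*{Discrete observations and finite steps}

The increments $X_n-X_{n-1}$ are independent samples from $p^*$. Given these samples, the path between integer times consists of Brownian bridges, which the learner can simulate without knowing $p^*$. So \eqref{eq:sde} also defines a randomised online estimator for an ordinary Gaussian sample, in which $\xi_n$ is computed from $\xi_{n-1}$ and the $n$-th observation.

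Our theorems concern the exact solution of \eqref{eq:sde}. They do not cover the scheme that takes one Euler step per observation. That scheme has a different second-order drift, and Example 1 shows that such a drift matters. They also do not assert that $\cC$ has probability one, since $K$ may have other local minima. As in the Bayesian theory, the limit is taken for a fixed $p^*$.

\subsubsection*{Other statistical families}

Let $\cZ$ be an open subset of $\bR^N$ with an analytic metric $g$. Let $K=\cL\circ\phi$, where $\cL\ge0$ is analytic, vanishes only at $p^*$, and has Hessian $g_{p^*}$ there. The open simplex with the Fisher--Rao metric and the Kullback--Leibler divergence is an example. Near $p^*$ we have $\cL\asymp\|u\|^2$, and the $g$-gradient of $\cL$ is $u+O(\|u\|^2)$. These two facts give \eqref{eq:norms} and Lemma \ref{lem:field} as before. Both theorems, apart from the statement about the posterior, therefore hold for the diffusion with generator \eqref{eq:gen}, where $G$ is the Gram matrix of $g$. Outside the Gaussian case this diffusion is only a model of online learning, and we make no claim about the approximation error.

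\section{Conclusion}

We have determined the limit law of the generalisation error of natural gradient learning in continuous time, for analytic models with arbitrary singularities. The chi-squared law of the regular theory persists, with the dimension replaced by a rational number from the resolution of singularities. The best value that occurs is the Bayesian one, for the prior that is implicit in the second-order term of the update. Invariance selects the Jeffreys prior, and at a singularity this can be a poor choice. In this setting the natural gradient gives the rate $1/t$ at every singularity, and giving up its invariance can improve the constant by an arbitrarily large factor.

\appendix

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:static}} \label{app:static}

(a) By \eqref{eq:ibpV} with $w=1$ and Lemma \ref{lem:field},
\[
\bE R+J=\bE\big[\dv V+\langle V,S\rangle\big]\le C+\tfrac12\bE R+CI.
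\]

(b) Only the Jeffreys rule needs a proof. We have $b\le C\varepsilon_t/e_d$, and $e_d$ is a monomial times a non-vanishing function. Put $\eta=\varepsilon_t^{c}$ with $c$ small. Then in each chart $b\le C\sqrt{\varepsilon_t}$, unless $|x_j|\le\eta$ for some $j$.

Let $\zeta=(1+x_j^2/\eta^2)^{-1/4}$ and $W=\chi_\alpha\zeta\,x_j\partial_j$. Since $|x_j\partial_j\zeta|\le\zeta/2$ and $|x_j|\zeta\le\sqrt\eta$, \eqref{eq:div} gives
\[
\dv W\ge\tfrac12\chi_\alpha\zeta-C\sqrt\eta.
\]
The Euclidean length of $W$ is at most $C\sqrt\eta$. So $|WR|\le Ct\sqrt\eta$ and $|W|\le C\sqrt{t\eta}$, and the boundary term in \eqref{eq:ibp} is at most $C\sqrt\eta\,J$. With (a) we get
\[
\bE[\chi_\alpha\zeta]\le Ct\sqrt\eta\,(1+I).
\]
Now $\zeta\ge1/2$ where $|x_j|\le\eta$, and $\eta$ is eventually smaller than every power of $1/t$. Summing over $\alpha$ and $j$ proves (b).

(c) The lower bound follows from \eqref{eq:mass} and Jensen's inequality:
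\[
\tau\bE\ell-F\le\log\bE\big[e^{\tau\ell-R}/r\big]\le C\log\tau.
\]

For the upper bound we first estimate two logarithmic moments. Take $w=\log(1+1/R)$ in \eqref{eq:ibpV}. Then $Rw\le1$, $|Rw'|\le1$ and $w\le L$, so $w|V|\le C$ by \eqref{eq:V}. Since $\dv V\ge c$, we obtain $\bE w\le C(1+I)$. As $L\le\tau+w$, it follows that
\begin{equation}\label{eq:log1}
\bE[\ell L]\le\tau\,\bE\ell+C(1+I).
\end{equation}
Next let $\kappa_j=0$ and $W=\chi_\alpha y_jx_j\partial_j$. Then $WK=0$, $|W|^2\le C(R+1)$ and $\dv W\ge\chi_\alpha y_j-C$. By \eqref{eq:ibp} and (a),
\begin{equation}\label{eq:log2}
\bE[\chi_\alpha y_j]\le C(1+I).
\end{equation}

Fix an orthant of the chart $\alpha$. Let $q$ be the density of $\omega_t$ with respect to $dy$, and let $m=\chi_\alpha rq$. We regard $m$ as a function on $\{y\in(0,\infty)^d:L\ge-\log\delta\}$. This set is preserved when a coordinate increases, and $m$ tends to zero in each such direction. The Gagliardo--Nirenberg argument therefore gives $\|m\|_{d/(d-1)}\le\sum_i\|\partial m/\partial y_i\|_1$. By \eqref{eq:norms}, \eqref{eq:div} and (a), the right-hand side is at most
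\[
C+C\,\bE\big[\sqrt{R+1}\,(|S|+\sqrt R)\big]\le C(1+I).
\]
The mass of $m$ is at most one, so Jensen's inequality yields
\[
\int m\log m\,dy\le C+d\log_+\|m\|_{d/(d-1)}\le C(1+I).
\]
Since $\omega_t\ge\omega$, we have $-\log q\le C+\ell_\alpha L+C\sum_{\kappa_j=0}y_j$. Also $-\chi_\alpha\log\chi_\alpha\le1$. Write $\log r=\log m-\log\chi_\alpha-\log q$, and sum over all orthants and charts. With \eqref{eq:log1} and \eqref{eq:log2} this gives $\bE\log r\le\tau\bE\ell+C(1+I)$. Adding (a) completes the proof. \qed

\subsection{Calculation for Example 1} \label{app:example}

Write $\xi=a\mathbf 1+\eta$ with $\mathbf 1=(1,\dots,1)$ and $\sum_j\eta^j=0$. Give $a$ the weight $1/2$ and $\eta$ the weight $1/4$. Then
\[
u=(d\cdot a)\,\gamma'(0)+\tfrac12\|\eta\|^2\gamma''(0)+(\text{terms of weight at least }3/4).
\]
Hence $\|u\|\asymp|a|+\|\eta\|^2$, and $\Xi^*=\{0\}$ if the ball is small. The field $W=\frac12a\mathbf 1+\frac14\eta$ satisfies $d\phi(W)=\frac12u+O(\|u\|^{3/2})$. So $WK/K\to1$ as $\xi\to0$, and $|W|^2\le C(R+1)$.

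For a smooth positive $\omega$ we have, as $\xi\to0$,
\[
\dv_\omega W\to\frac12+\frac{d-1}4=\frac{d+1}4.
\]
For the Jeffreys prior, pass to divided differences in $\gamma'(\xi^1)\wedge\dots\wedge\gamma'(\xi^d)$. By the independence of the derivatives of $\gamma$, this shows that $\sqrt{\det G}$ is $\prod_{i<j}|\eta^i-\eta^j|$ times a smooth positive function. The product has weight $d(d-1)/8$, so
\[
\dv_\omega W\to\frac{d+1}4+\frac{d(d-1)}8=\frac{d^2+d+2}8.
\]
In either case call the limit $\lambda_0$.

Multiply $W$ by a cutoff that equals one near $0$ and vanishes near $\partial\Omega$. The density of $\omega$ is Lipschitz, so $\int\dv_\omega(rW)\,d\omega=0$. For the reflected process this reads
\[
\bE\Big[\frac\omega{\omega_t}\big(\dv_\omega W-WR+\langle W,S\rangle\big)\Big]=0.
\]
Let $\tau\to\infty$ along times at which $I\to0$. Then $\xi_t\to0$ in probability, and $\omega/\omega_t\to1$ in probability by Lemma \ref{lem:static}(b). Moreover $R$ is uniformly integrable and $\bE R\to\bE\Lambda$. Hence $\bE\Lambda=\lambda_0$. The same holds after conditioning on any $A\in\cF_s$. Therefore $\Lambda=\lambda_0$ almost surely, which is \eqref{eq:example}.

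\end{document}
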